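# Sharp Limits on Tuning Conditional Sequence Models with Absolute, Unbiased Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared Augmented Conditional Maximum Mean Discrepancy (ACMMD) is *absolute*: it vanishes exactly when a conditional model matches the data. It has *order two*: two data points give an unbiased estimate of it. Glaser et al. (2024) use it to tune a sampling temperature. We show that this can move a perfectly reliable model arbitrarily close to any other temperature, and we determine the order needed to prevent this.

We study fixed-length autoregressive models with bounded, non-degenerate logits, post-processed by an inverse temperature that is a polynomial, with $d$ coefficients, in a feature of the prediction. Suppose that the model ignores part of its input and, if $d\ge2$, that the feature can be continuously distributed. Then the least order of an absolute metric that is always minimized at a reliable setting, when there is one, is exactly $d+2$. The lower bound covers all metrics, with no smoothness assumption. For a single temperature, our order-three metric is estimated in quadratic time. Always selecting the maximum-likelihood temperature takes order exactly four in the worst case over models.

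## 1 Introduction

A conditional sequence model, such as one that proposes amino acid sequences for a protein backbone, is usually judged by its held-out log-likelihood. The best achievable log-likelihood is unknown, so this number does not reveal whether the model is correct. Glaser et al. (2024) therefore ask for metrics that equal zero exactly at the true conditional distribution, preferably with unbiased estimators. Their squared ACMMD has both properties. Minimizing it, they select the temperature $0.4$ for ProteinMPNN. They find that their measure of reliability, or calibration, prefers a different temperature.

Tuning places a further demand on a metric. Suppose that the model is reliable at some temperature. Changing the temperature transforms its predictions without adding information, so no proper scoring rule can improve. A metric used for tuning should not report an improvement either. The log-likelihood meets this demand, but it is not absolute. We ask whether better kernels, or any other absolute and unbiasedly estimable metric, can meet it.

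**Contributions** The answer depends on the *order* of the metric, the number of data points needed for an unbiased estimate. In the setting of Section 2, we prove the following.

- An absolute metric that preserves reliability when tuning $d$ temperature parameters has order at least $d+2$. This holds whenever the model ignores at least one bit of its input and, for $d\ge2$, the temperature depends on a feature that can be continuously distributed. No choice of kernels then repairs the ACMMD (Section 3).
- Order $d+2$ suffices. For one temperature, our estimator uses the same model samples and kernel evaluations as the ACMMD, together with the logits (Section 4).
- For one temperature, an absolute metric of order four always selects the maximum-likelihood value. For some models, no smaller order does (Section 5).
- For all continuous, strictly positive definite kernels on Euclidean inputs, the ACMMD can drive a reliable model to any temperature. In one instance, the tuned model gives probability $0.99$ to residues that are correct half of the time (Section 7).

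## 2 Problem Setting

Sequences lie in $\mathcal Y=\mathcal A^L$ for a finite alphabet $\mathcal A$. The input $X=(U,V)$ lies in a product $\mathcal X=\mathcal U\times\mathcal V$ of standard Borel spaces. The model reads $U$ and ignores $V$. At position $t$ it computes a logit vector $\ell_t\in\mathbb R^{\mathcal A}$, a measurable function of $(u,y_{<t})$. At inverse temperature $\beta=1/T$ it predicts
$$
q_\beta(y\mid u)=\prod_{t=1}^L\frac{e^{\beta\ell_t(y_t)}}{\sum_{a\in\mathcal A}e^{\beta\ell_t(a)}}.
$$
The temperature may depend on a measurable feature $Z=z(U)\in[0,1]$, such as a normalized entropy. For $\theta$ in a nonempty open set $\Theta\subset\mathbb R^d$, put
$$
g(z)=(1,z,\dots,z^{d-1}),\qquad \beta_\theta(z)=\theta\cdot g(z),\qquad Q_\theta(\cdot\mid u)=q_{\beta_\theta(z(u))}(\cdot\mid u).
$$
Ordinary temperature tuning is the case $d=1$, where we write $\beta$ for $\theta$. We make two standing assumptions.

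**(A1)** The range $\max\ell_t-\min\ell_t$ always lies in a fixed interval $[r,R]$ with $r>0$. The values $\beta_\theta(z)$, for $\theta\in\Theta$ and $z\in[0,1]$, lie in a compact interval $B\subset(0,\infty)$.

**(A2)** For each $\theta$, the map $u\mapsto Q_\theta(\cdot\mid u)$ is injective.

Assumption (A2) says that tuning is post-processing: the prediction at one setting determines the prediction at every other. For $d=1$, it holds when $u$ is the table of centered logits. For every $d$, it holds for
$$
\mathcal U=[0,1],\qquad z(u)=u,\qquad \ell_t=(u,1,0,\dots,0),\qquad |\mathcal A|\ge3. \tag{1}
$$

Let $P$ be the law of $(X,Y)$. The model $Q_\theta$ is *accurate* if it equals the law of $Y$ given $X$ almost surely. It is *reliable* if it equals the law of $Y$ given its own prediction. By (A2), reliability means that $P(Y\in\cdot\mid U)=Q_\theta(\cdot\mid U)$.

**Definition 2.1.** A metric is a real function $D(P,\theta)$, defined for all $P$ and $\theta$.

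1. It is *absolute* if $D\ge0$, with equality exactly when $Q_\theta$ is accurate for $P$.
2. It has *order at most $n$* if, for each $\theta$, some statistic of $n$ i.i.d. data points is unbiased for $D(P,\theta)$ under every $P$.
3. It *preserves reliability* if $D(P,\theta_0)\le D(P,\theta)$ for all $\theta$ whenever $Q_{\theta_0}$ is reliable for $P$.

The statistic may use exact model probabilities and unlimited model samples, and it may depend on $\theta$ arbitrarily. Averaging over its internal randomness and over permutations of the data gives a symmetric function $h_\theta$ with $D(P,\theta)=\int h_\theta\,dP^{\otimes n}$.

**The ACMMD** Fix measurable kernels $k_{\mathcal X},k_{\mathcal Y}$, bounded by one and with separable RKHSs. Let $\Phi(x,y)=k_{\mathcal X}(x,\cdot)\otimes k_{\mathcal Y}(y,\cdot)$. With $\tilde Y\sim Q_\theta(\cdot\mid U)$,
$$
\operatorname{ACMMD}=\|\mu_\theta\|,\qquad \mu_\theta=\mathbb E[\Phi(X,Y)-\Phi(X,\tilde Y)].
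$$
Its square has order at most two. We take kernels that make it absolute, as $C_0$-universal kernels on locally compact, second countable spaces do (Glaser et al., 2024, Lemma 3.2). Suitable kernels always exist, because $\mathcal X$ embeds measurably in $\mathbb R$.

## 3 Lower Bounds for Absolute Metrics

In this section, we show that a metric of low order can preserve reliability only by overlooking a specific kind of error.

### 3.1 The order must be at least $d+2$

Suppose that $\mathcal V$ contains two points, labelled $0$ and $1$, and let $\lambda$ be a law on $\mathcal U$. Define $P^*_\theta$ by drawing $U\sim\lambda$, an independent fair bit $V$, and
$$
P^*_\theta(y\mid u,v)=q_\beta(y\mid u)+\frac{2v-1}{2LR}\,\partial_\beta q_\beta(y\mid u),\qquad \beta=\beta_\theta(z(u)).
$$
This is a probability distribution because $|\partial_\beta\log q_\beta|\le LR$. Half of the population calls for a colder model and half for a hotter one. The two errors cancel given $U$, so $Q_\theta$ is reliable but not accurate.

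**Theorem 3.1.** *Let $\{0,1\}\subset\mathcal V$. If $d\ge2$, assume that $z(U)$ has no atoms under $\lambda$. Let $D\ge0$ be a metric of order at most $d+1$ that vanishes whenever the model is accurate.*

*(i) If $D$ preserves reliability, then $D(P^*_\theta,\theta)=0$ for all $\theta$ outside a meagre subset of $\Theta$. In particular, $D$ is not absolute.*

*(ii) For every $\sigma>0$ there is an $\eta>0$, independent of $D$, with the following property. Suppose that $|h_\theta|\le1$ and $D(P^*_\theta,\theta)\ge\sigma$ for all $\theta$. Then there are $P,\theta_0,\theta$ such that $Q_{\theta_0}$ is reliable for $P$ and*
$$
\|\theta-\theta_0\|\ge\eta,\qquad D(P,\theta)\le D(P,\theta_0)-\eta .
$$

The proof is in Appendix B. Informally, a nonnegative metric that vanishes at the truth spends two data points on multiplying residuals. To discount the part of a residual caused by a wrong temperature, it must infer that part from other data points. This takes $d$ more points, since the temperature error is a polynomial with $d$ coefficients.

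**No choice of kernels repairs the ACMMD** The theorem covers joint kernels on $\mathcal X\times\mathcal Y$ and kernels that depend on the model or its temperature. It also covers $\operatorname{ACMMD}^2+c\,\text{ACMMD-Rel}^2$ for any $c\ge0$, where ACMMD-Rel is the reliability metric of Glaser et al. (2024). Letting $d$ grow excludes every finite order.

**Corollary 3.2.** *Let $\mathcal X=[0,1]\times\{0,1\}$ and $|\mathcal A|\ge3$. No absolute metric $D(P,Q)$, defined for all models and of a fixed finite order, satisfies $D(P,Q)\le D(P,\tau\circ Q)$ for all $P$, all reliable $Q$ and all measurable transformations $\tau$ of the prediction.*

Indeed, a metric of order $n$ with this property would contradict Theorem 3.1 for the family (1) with $d=n$ and uniform $\lambda$.

### 3.2 The tuning error at order two

For order two, the dependence of the tuning error on the sensitivity of the metric is linear.

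**Proposition 3.3.** *Let $d=1$, and fix two inputs $(u,0)$ and $(u,1)$. Let $D$ be absolute, of order at most two, with $|h_\beta|\le1$. Suppose that*
$$
D(P,\beta)\ge\sigma\operatorname{TV}(P,P_X\otimes Q_\beta)^2
$$
*for all $\beta$ and all $P$ supported on these inputs. Then $D$ misranks every pair $\beta,\beta'\in\Theta$ with*
$$
0<|\beta-\beta'|<\frac{\log(1+\sigma/8)}{LR}.
$$
*That is, for some $P$, one of the two is reliable and the other has a strictly smaller value of $D$.*

*Conversely, for a fixed model and small $\sigma$, some metric satisfying these hypotheses misranks only pairs with $|\beta-\beta'|=O(\sigma)$.*

The proof is in Appendix C.

## 4 Preserving Reliability with Order $d+2$

We now match the lower bound. Our metric estimates the temperature error, removes its first-order effect from the ACMMD, and penalizes the error separately.

**A residual for the temperature** Let $m_t(\beta)$ be the mean of $\ell_t(a)$ when $a$ is drawn from the tempered next-token distribution. Its derivative $m_t'(\beta)$ is the corresponding variance. Define
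$$
s_\beta(u,y)=\sum_{t}\big(\ell_t(y_t)-m_t(\beta)\big),\qquad
e_\beta(u,y)=\frac1L\sum_{t}\frac{\ell_t(y_t)-m_t(\beta)}{m_t'(\beta)} .
$$
The first quantity is the score $\partial_\beta\log q_\beta$. Under $q_{\beta_0}$, the second has mean $\beta_0-\beta$ to first order. Both are computed from the logits along $y$.

For a given $\theta$, evaluate at $\beta=\beta_\theta(Z)$ and write
$$
e=e_\beta(U,Y),\qquad S=\mathbb E[g(Z)e],\qquad Jf=\mathbb E\Big[f(Z)\sum_y\partial_\beta q_\beta(y\mid U)\,\Phi(X,y)\Big].
$$

**Interpolating the residual** A least-squares fit of $e$ on $g(Z)$ would invert a matrix that depends on $P$. We use random interpolation to avoid this. Let $A=(Z_2,\dots,Z_d)$ consist of independent copies of $Z$. For a bounded function $F$ of $(X,Y)$, put
$$
W_A(z)=\det[g(z),g(Z_2),\dots,g(Z_d)],\qquad \psi=\mathbb E|W_A(Z)|,
$$
$$
t_F(A)=\mathbb E[\operatorname{sgn}(W_A(Z))F\mid A],\qquad (\Lambda F)(z)=d\,\mathbb E[t_F(A)W_A(z)].
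$$

**Definition 4.1 (Corrected ACMMD).** For a constant $C>0$, let
$$
D^\circ(P,\theta)=\psi\|\mu_\theta\|^2-2\langle\mu_\theta,J\Lambda e\rangle+C\,\Pi,\qquad \Pi=\mathbb E[t_e(A)^2]+\|S\|^2 .
$$
For $d=1$, set $D_1=D^\circ$. Since $W_A=1$ in this case,
$$
D_1=\operatorname{ACMMD}^2-2S\langle\mu_\beta,J1\rangle+2CS^2 .
$$
For $d\ge2$, add a sum over the atoms of $Z$:
$$
D_d(P,\theta)=D^\circ(P,\theta)+\sum_zP(Z=z)^3\,D_1\big(P(\cdot\mid Z=z),\beta_\theta(z)\big). \tag{2}
$$

**Theorem 4.2.** *Let $C$ be large enough in terms of $d,L,|\mathcal A|,r,R$ and $B$. Then $D_d$ is absolute, has order at most $d+2$ with a bounded estimator, and satisfies $D_d\ge\frac\psi2\operatorname{ACMMD}^2$. If $Q_{\theta_0}$ is reliable, then $D_d(P,\theta)\ge D_d(P,\theta_0)$ for all $\theta$, strictly unless $Q_\theta=Q_{\theta_0}$ almost surely.*

The proof is in Appendix D. Under the hypotheses of Theorem 3.1, the least possible order is therefore exactly $d+2$.

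Neither of those hypotheses can be dropped. If $\mathcal V$ is a single point, reliability equals accuracy and the ACMMD preserves it. If $z$ takes countably many values, the sum in (2) works by itself and has order at most three.

**Estimating $D_1$ from data** For one temperature, $D_1\ge\frac12\operatorname{ACMMD}^2$. Algorithm 1 estimates $D_1$ without bias in $O(N^2)$ operations.

> **Algorithm 1: Estimating $D_1$**
>
> **Input:** data $(X_i,Y_i)_{i=1}^N$ with $N\ge3$, inverse temperature $\beta$.
>
> 1. Draw $\tilde Y_i\sim q_\beta(\cdot\mid U_i)$. Set $e_i=e_\beta(U_i,Y_i)$ and $s_i=s_\beta(U_i,\tilde Y_i)$.
> 2. Write $\xi_i=\Phi(X_i,Y_i)-\Phi(X_i,\tilde Y_i)$. For $i\ne j$, compute $H_{ij}=\langle\xi_i,\xi_j\rangle$ and $M_{ij}=s_j\langle\xi_i,\Phi(X_j,\tilde Y_j)\rangle$ from the kernels.
> 3. Set $\bar e_{ij}=(\sum_le_l-e_i-e_j)/(N-2)$.
> 4. **Return** the average over $i\ne j$ of $H_{ij}-2M_{ij}\bar e_{ij}+2Ce_ie_j$.

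## 5 Tuning like the Likelihood

Preserving reliability imposes nothing when no temperature is reliable. For $d=1$, we therefore consider a stronger demand. A metric *tunes like the likelihood* if, for every $P$, any maximizer of $\mathbb E\log q_\beta(Y\mid U)$ over $\Theta$ minimizes $D(P,\cdot)$. The next result does not require the model to ignore any of its input.

**Theorem 5.1.** *Let $d=1$, and consider absolute metrics that tune like the likelihood.*

*(i) If $\mathcal X$ has at least two points, none has order at most two.*

*(ii) Suppose that $L=1$, $|\mathcal A|=2$, and there are three inputs whose logit ranges are not all equal. Then none has order at most three.*

*(iii) For every model, there is one of order at most four.*

The obstruction disappears if we give up exact unbiasedness.

**Proposition 5.2.** *For every $d$, there is an absolute metric that ranks the models $Q_\theta$ exactly as the expected log-likelihood does. It can be estimated from $N$ data points with mean absolute error $O(N^{-1/2})$, uniformly in $P$ and $\theta$.*

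Both proofs are in Appendix E. The metric in Proposition 5.2 compares the model with a countable dense family of competitors, and we do not propose it for practical use.

## 6 Related Work

**Absolute metrics and calibration** The closest work is Glaser et al. (2024), which supplies the requirements studied here and the use of the ACMMD for tuning. It builds on the tests of Jitkrittum et al. (2020) and Widmann et al. (2021). Our results concern minimization, and leave the validity of these tests unaffected. That proper scores favor the reliable version of a forecast follows from their decomposition (Bröcker, 2009). Temperature scaling is studied by Guo et al. (2017) and Mattei and Loureiro (2026), and entropy-dependent temperatures by Balanya et al. (2024). Proposition 5.2 measures how much a proper loss could be improved, an idea used for calibration by Błasiok et al. (2023).

**Unbiased estimation and elicitation** The link between unbiased estimability and polynomial degree goes back to Halmos (1946) and Bickel and Lehmann (1969). Kimpara et al. (2023) apply it to sample-based losses for generative models. Casalaina-Martin et al. (2017) bound the number of observations that a loss needs to elicit a given property. In our problem a single observation already elicits the reliable temperature, and the cost comes from also requiring the loss to be absolute. We know of no earlier bound for this combination. Lemma A.2 combines a first-order argument in the spirit of Osband's principle (Fissler and Ziegel, 2016) with a category argument of Blumberg (1922).

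**Misspecification and orthogonalization** Under misspecification, the minimizer of a moment criterion depends on its weighting (Hall and Inoue, 2003). Section 7 is an extreme case of this effect. Removing the first-order influence of a parameter is due to Neyman (1959) and appears in kernel model checks (Escanciano, 2024). Determinant-weighted averages of interpolants underlie volume sampling (Dereziński and Warmuth, 2017). Section 4 combines these two ideas. It weights by the absolute determinant, rather than its square, to obtain bounds that hold for every input distribution.

## 7 A Toy Synthetic Setting

We now show how large the effect can be for the ACMMD itself. The input consists of two templates $U,V\in\mathcal A^L$. At position $t$, the model gives logit $R$ to the letter $U_t$ and logit $0$ to the others. Equivalently, it copies $U_t$ with probability
$$
\kappa(\beta)=\frac{e^{\beta R}-1}{e^{\beta R}+|\mathcal A|-1}
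$$
and otherwise draws a uniform letter.

Fix distinct $\beta_0,\beta_1>0$, and write $\kappa_i=\kappa(\beta_i)$. Positions in the data are independent. The letter $V_t$ is uniform. The letter $U_t$ copies $V_t$ with probability $\rho\in(0,1)$ and is otherwise uniform. Finally,
$$
P(Y_t=y\mid U,V)=a\mathbf 1\{y=U_t\}+b\mathbf 1\{y=V_t\}+\frac{1-a-b}{|\mathcal A|},
$$
where
$$
a=\frac{\kappa_0-\rho^2\kappa_1}{1-\rho^2},\qquad b=\frac{\rho(\kappa_1-\kappa_0)}{1-\rho^2}.
$$
Fix any $\rho$ for which these probabilities are nonnegative. All small $\rho$ qualify.

We place the input at $\iota(V)+\epsilon\,\iota(U)$, for an injection $\iota:\mathcal A^L\to\mathbb R^p$ and a small $\epsilon>0$. The model thus reads fine detail, while the kernel mostly resolves a coarse feature.

**Proposition 7.1.** *Let $k_{\mathcal X}$ be continuous and strictly positive definite on $\mathbb R^p$, and let $k_{\mathcal Y}$ be strictly positive definite. The model is reliable at $\beta_0$. As $\epsilon\to0$, every minimizer of the ACMMD over $\beta\in[0,\infty]$ tends to $\beta_1$. The ACMMD tends to zero at $\beta_1$ and to a positive limit at $\beta_0$.*

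The proof is in Appendix F. For example, take $|\mathcal A|=20$, $R=\log19$, $\rho=1/2$, $\beta_0=1$ and $\beta_1=2.5$. Then $a\approx0.30$ and $b\approx0.34$, so the two templates are about equally informative. At $T=1$, the model correctly gives its preferred residue probability $1/2$. The ACMMD selects $T\approx0.4$, where this probability is about $0.988$. The log-likelihood falls by about $1.5$ nats per residue.

## 8 Discussion

Under the hypotheses of Theorem 3.1, an absolute metric can preserve reliability at order $d+2$ and at no lower order. Section 7 also shows that the ACMMD and a reliability metric can prefer different temperatures while every proper score favors the reliable one. Such a disagreement is therefore not enough to establish a trade-off between reliability and predictive quality. We do not claim that this mechanism explains the measurements on ProteinMPNN.

Our results assume a fixed sequence length and the logit bounds in (A1). The constant $C$ given by our proof can be large, and we have not evaluated the corrected metric empirically. The order needed to tune like the likelihood when $d\ge2$ remains open.

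---

# Supplementary Material

## A Preliminary Lemmas

### A.1 Bounds on the tempered model

By (A1), $q_\beta$ is bounded away from zero and each of its $\beta$-derivatives is bounded, uniformly in $u$, $y$ and $\beta\in B$. The variances $m_t'$ lie between two positive constants, and each of their derivatives is bounded.

For $\beta_0,\beta\in B$, write $\Delta=\beta_0-\beta$ and $\varphi=\sum_yq_{\beta_0}(y\mid u)e_\beta(u,y)$. Conditioning on prefixes shows that $\varphi$ is an average of terms $(m_t(\beta_0)-m_t(\beta))/m_t'(\beta)$. Hence there is a $K\ge1$, depending only on $L,|\mathcal A|,r,R,B$, such that
$$
\sum_y|\partial_\beta q_\beta|\le K,\qquad \sum_y|\partial^2_\beta q_\beta|\le K,\qquad |\varphi-\Delta|\le K\Delta^2,\qquad \Delta^2\le K\Delta\varphi. \tag{3}
$$

### A.2 Two properties of unbiased metrics

Fix a finite measure $\nu$ on $\mathcal X\times\mathcal Y$ that is the product of a measure on $\mathcal X$ and counting measure. A metric of order at most $n$ has $h_\theta\in L^1(\nu^n)$. It defines a symmetric multilinear form on $L^\infty(\nu)$:
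$$
h_\theta[\xi_1,\dots,\xi_n]=\int h_\theta\cdot(\xi_1\otimes\dots\otimes\xi_n)\,d\nu^n .
$$
Write $h_\theta[\xi^n]$ when all arguments equal $\xi$. Call $\xi$ *positive* if it is bounded below by a positive constant. In that case $h_\theta[\xi^n]=(\int\xi\,d\nu)^nD(P,\theta)$, where $P$ has density proportional to $\xi$.

Every symmetric $n$-linear form $k$ satisfies the polarization identity
$$
n!\,t^nk[\xi_1,\dots,\xi_n]=\sum_{I\subset\{1,\dots,n\}}(-1)^{n-|I|}\,k\Big[\Big(a+t\sum_{i\in I}\xi_i\Big)^n\Big]. \tag{4}
$$

**Lemma A.1.** *Suppose that $D\ge0$ vanishes whenever the model is accurate. Then $h_\theta[\xi,a_2,\dots,a_n]=0$ for every bounded $\xi$ and all $a_i=w_i(x)Q_\theta(y\mid u)$ with $w_i$ bounded.*

*Proof.* Let $a=wQ_\theta$ with $w$ positive. The polynomial $t\mapsto h_\theta[(a+t\xi)^n]$ is nonnegative near zero and vanishes at zero. Its derivative there, $n\,h_\theta[\xi,a,\dots,a]$, is therefore zero. Now apply (4) to the last $n-1$ arguments, with base point $Q_\theta$ and small $t$. ∎

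A property holds for *generic* $\theta$ if it holds outside a countable union of nowhere dense sets. By Baire's theorem, countably many such properties hold simultaneously on a dense subset of $\Theta$. A *section* is a $C^1$ map $\theta\mapsto\xi_\theta\in L^\infty(\nu)$. The next lemma lets us differentiate identities in $\theta$ as if $h_\theta$ were constant.

**Lemma A.2.** *Let $\mathcal K$ be a vector space of sections that contains an everywhere positive section. Suppose that*
$$
h_\theta[\xi_\theta^n]\le h_{\theta'}[\xi_\theta^n]\quad\text{for all }\theta,\theta'\in\Theta\text{ and all }\xi\in\mathcal K\text{ with }\xi_\theta\text{ positive}. \tag{5}
$$
*Let $\xi_1,\dots,\xi_n\in\mathcal K$ satisfy $h_\theta[\xi_{1,\theta},\dots,\xi_{n,\theta}]=0$ for generic $\theta$. Then, for generic $\theta$ and every direction $\delta\in\mathbb R^d$,*
$$
\sum_{i=1}^nh_\theta[\xi_{1,\theta},\dots,\partial_\delta\xi_{i,\theta},\dots,\xi_{n,\theta}]=0 .
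$$

*Proof.* Write $\Xi_\theta=\xi_{1,\theta}\otimes\dots\otimes\xi_{n,\theta}$ and $E=\{\theta:h_\theta[\Xi_\theta]=0\}$. Take a countable base $(O_j)$ of the separable space $L^1(\nu^n)$, and set $E_j=\{\theta\in E:h_\theta\in O_j\}$. Each set $E_j\setminus\operatorname{int}\overline{E_j}$ is nowhere dense. So a generic $\theta$ lies in $E$ and in none of these sets. Fix such a $\theta$.

Whenever $h_\theta\in O_j$, the set $E_j$ is dense in a neighborhood of $\theta$. We can therefore choose $\tau_m\downarrow0$ and $\theta_m\in E$ such that
$$
\theta_m=\theta+\tau_m\delta+o(\tau_m),\qquad k_m:=h_{\theta_m}-h_\theta\to0\ \text{ in }L^1 .
$$

Let $\xi\in\mathcal K$ be positive at $\theta$. It is then positive at $\theta_m$ for large $m$. Applying (5) at both points gives
$$
k_m[\xi_{\theta_m}^n]\le0\le k_m[\xi_\theta^n].
$$
The two outer terms differ by $\|k_m\|_1\,O(\tau_m)=o(\tau_m)$. Hence $k_m[\xi_\theta^n]=o(\tau_m)$. Identity (4), with the positive section as base point and small fixed $t$, now gives $k_m[\Xi_\theta]=o(\tau_m)$.

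Since $\theta$ and $\theta_m$ lie in $E$,
$$
0=h_{\theta_m}[\Xi_{\theta_m}]-h_\theta[\Xi_\theta]=h_{\theta_m}[\Xi_{\theta_m}-\Xi_\theta]+k_m[\Xi_\theta]=\tau_m\,h_\theta[\partial_\delta\Xi_\theta]+o(\tau_m).
$$
Divide by $\tau_m$ and let $m\to\infty$. ∎

## B Proof of Theorem 3.1

We may take $n=d+1$, since an estimator can ignore extra data points. Let $\nu$ be the product of $\lambda$ with counting measure on $\{0,1\}\times\mathcal Y$. Write $\varepsilon=2v-1$, and let $q^{(j)}$ be the section $\partial_\beta^jq_\beta(y\mid u)$ evaluated at $\beta=\beta_\theta(z(u))$. Then
$$
\partial_\delta q^{(j)}=\big(\delta\cdot g(z(u))\big)\,q^{(j+1)} .
$$

### B.1 Part (i)

Call the sections $q^{(0)}$ and $\varepsilon q^{(j)}$, $j\ge0$, *factors*. The *degree* of a factor is its number of derivatives. Let $\mathcal K$ be spanned by the products of a factor with a bounded function of $u$. It contains the positive section $q^{(0)}$.

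Summing an element of $\mathcal K$ over $v$ removes all terms containing $\varepsilon$ and leaves $f(u)Q_\theta(y\mid u)$ for some $f$. A positive element therefore defines a law for which $Q_\theta$ is reliable. Since $D$ preserves reliability, (5) holds.

For factors $\rho_1,\dots,\rho_n$, define an integrable function of $(u_1,\dots,u_n)$ by
$$
H_\theta[\rho_1,\dots,\rho_n]=\sum_{v_1,y_1,\dots,v_n,y_n}h_\theta\big((u_i,v_i,y_i)_{i\le n}\big)\prod_{i=1}^n\rho_{i,\theta}(u_i,v_i,y_i).
$$
Fix a countable algebra that generates the Borel sets of $\mathcal U$. An integrable function on $\mathcal U^n$ vanishes $\lambda^n$-almost everywhere if it integrates to zero against all products $\prod_if_i(u_i)$ of indicators from this algebra.

**Claim.** *If $\rho_1$ has the form $\varepsilon q^{(j)}$, then for generic $\theta$ we have $H_\theta[\rho_1,\dots,\rho_n]=0$ almost everywhere.*

We use induction on the total degree of $\rho_2,\dots,\rho_n$, for all $j$ at once. If this degree is zero, each of these factors has the form $w(x)Q_\theta$. The claim then follows from Lemma A.1, applied to the functions $f_i\rho_i$.

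Suppose that the total degree is positive. Choose $i\ge2$ such that $\rho_i$ has positive degree, and lower that degree by one. Call the resulting list $\rho^-$. The induction hypothesis gives $h_\theta[f_1\rho_1^-,\dots,f_n\rho_n^-]=0$ for generic $\theta$.

Apply Lemma A.2 to each of the countably many choices of indicators, with $\delta$ ranging over the coordinate vectors. For generic $\theta$, we obtain
$$
\sum_{l=1}^nc_l(u_1,\dots,u_n)\,g(z(u_l))=0\quad\text{almost everywhere}, \tag{6}
$$
where $c_l$ is $H_\theta[\rho^-]$ with its $l$-th argument differentiated once in $\beta$.

Differentiating $\rho_1=\varepsilon q^{(j)}$ gives $\varepsilon q^{(j+1)}$ and leaves the other degrees unchanged. So $c_1=0$ by the induction hypothesis. This leaves $n-1=d$ terms in (6).

The vectors $g(z(u_2)),\dots,g(z(u_n))$ are almost surely linearly independent. For $d=1$ this is immediate. For $d\ge2$ they form a Vandermonde matrix whose nodes are almost surely distinct. Hence every $c_l$ vanishes. Since $c_i=H_\theta[\rho_1,\dots,\rho_n]$, the claim follows.

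Finally, $P^*_\theta$ has density $\frac12\big(q^{(0)}+\varepsilon q^{(1)}/(2LR)\big)$. Expand $D(P^*_\theta,\theta)$ by multilinearity. The term containing only $q^{(0)}$ vanishes by Lemma A.1. By symmetry and the claim, every other term vanishes for generic $\theta$. The model is not accurate for $P^*_\theta$, because the first logit vector is non-constant and so $q^{(1)}\ne0$. ∎

### B.2 Part (ii)

The proof of (i) used the hypotheses only for laws with a bounded density with respect to $\nu$.

Suppose that (ii) fails for some $\sigma$. For each $m$, take a counterexample $(h^m_\theta)_{\theta\in\Theta}$ with $\eta=1/m$. Give the unit ball of $L^\infty(\nu^n)$ its weak-* topology. The product of these balls over $\theta\in\Theta$ is compact, so the sequence has a cluster point $(h_\theta)$.

For each law $P$ with bounded density, $\int h_\theta\,dP^{\otimes n}$ is continuous in this topology. On such laws, the cluster point is therefore symmetric, nonnegative, zero when the model is accurate, and at least $\sigma$ at $(P^*_\theta,\theta)$.

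If $Q_{\theta_0}$ is reliable for $P$ and $\theta\ne\theta_0$, then
$$
\int h^m_\theta\,dP^{\otimes n}>\int h^m_{\theta_0}\,dP^{\otimes n}-\frac1m
$$
for all large $m$. So the cluster point preserves reliability on these laws, which contradicts (i). ∎

## C Proof of Proposition 3.3

Let $\nu$ be counting measure on the two inputs times $\mathcal Y$. By Lemma A.1,
$$
D(P,\beta)=h_\beta[(P-P_X\otimes Q_\beta)^2].
$$
Write $q,q'$ for the predictions at $\beta,\beta'$, and put $\zeta=q-q'\ne0$. Set
$$
w_+=(\tfrac14,\tfrac34),\qquad w_-=(\tfrac34,\tfrac14),\qquad b=(-1,1)\otimes\zeta,\qquad c_\pm=w_\pm\otimes\zeta .
$$
Then $c_+-c_-=b/2$. Let $M=\frac14(e^{LR|\beta-\beta'|}-1)^{-1}$. The hypothesis on $|\beta-\beta'|$ gives $M>2/\sigma$. The bound $|\partial_\beta\log q_\beta|\le LR$ gives $M|\zeta|\le\frac14\min(q,q')$.

For $w\in\{w_+,w_-\}$ and $s=\pm1$, both $w\otimes q+sMb$ and $w\otimes q'-sMb$ are therefore probability laws. They make the model reliable at $\beta$ and at $\beta'$, respectively. Suppose that none of these laws yields a misranking. With $c=w\otimes\zeta$, this means that
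$$
h_\beta[(Mb)^2]\le h_{\beta'}[(sMb+c)^2],\qquad h_{\beta'}[(Mb)^2]\le h_\beta[(sMb+c)^2].
$$
Adding these and writing $H=h_\beta+h_{\beta'}$ gives $0\le2sM\,H[b,c]+H[c,c]$. Sum this over $(s,c)=(-1,c_+)$ and $(1,c_-)$ to obtain
$$
M\,H[b,b]\le H[c_+,c_+]+H[c_-,c_-]\le4\|\zeta\|_1^2 .
$$
The residual $\pm Mb$ corresponds to a total variation distance of $M\|\zeta\|_1$. The sensitivity hypothesis thus gives $H[b,b]\ge2\sigma\|\zeta\|_1^2$. Hence $M\le2/\sigma$, a contradiction.

For the converse, consider $S^2+\sigma'\|\mu_\beta\|^2$ with $0<\sigma'\le1$. This metric is absolute and has order at most two, with a uniformly bounded estimator. On the two inputs, it is at least a constant times $\sigma'\operatorname{TV}^2$, by equivalence of norms in finite dimension.

If $\beta_0$ is reliable and $\Delta=\beta_0-\beta$, then (3) gives $S^2\ge\Delta^2/K^2$ and $\|\mu_\beta\|^2\ge\|\mu_{\beta_0}\|^2-4K|\Delta|$. A misranking therefore requires $|\Delta|<4K^3\sigma'$. Rescale the metric so that $|h_\beta|\le1$, and take $\sigma'$ to be a suitable constant multiple of $\sigma$. ∎

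## D Proof of Theorem 4.2

### D.1 The interpolation operator

On $[0,1]$ we have $|W_A|\le1$. Moreover, $W_A(z)$ is $\prod_{i\ge2}(Z_i-z)$ times a number of modulus at most one. Its coefficient vector therefore has norm at most $2^{d-1}$.

**Lemma D.1.** *For every polynomial $p$ of degree less than $d$, $\Lambda(p(Z))=\psi p$. For every bounded $F$,*
$$
\mathbb E|(\Lambda F)(Z)|\le d\,\min\Big\{\psi\,\mathbb E|F|,\ \big(\psi\,\mathbb E[t_F(A)^2]\big)^{1/2}\Big\}.
$$

*Proof.* Let $G=[g(Z_1),\dots,g(Z_d)]$ for independent copies $Z_i$ of $Z$. Let $G_i(z)$ be $G$ with column $i$ replaced by $g(z)$. Cramer's rule gives
$$
p(z)\det G=\sum_ip(Z_i)\det G_i(z).
$$
Multiply by $\operatorname{sgn}\det G$ and take expectations. Exchanging two columns changes the signs of both determinants, so the $d$ terms have equal expectations. This proves the identity.

For the inequality, put $\psi_A=\mathbb E[|W_A(Z)|\mid A]\le1$. The left side is at most $d\,\mathbb E[|t_F(A)|\psi_A]$. The first bound follows from $|t_F|\le\mathbb E|F|$. The second follows from the Cauchy–Schwarz inequality and $\mathbb E\psi_A^2\le\psi$. ∎

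By (3), $\|Jf\|\le K\,\mathbb E|f(Z)|$. Consequently,
$$
\|J\Lambda e\|^2\le K^2d^2\,\psi\,\Pi. \tag{7}
$$

### D.2 Order and positivity of $D^\circ$

Use a separate data point for each expectation.

- The term $\psi\|\mu_\theta\|^2$ uses $d+2$ points.
- The term $\langle\mu_\theta,J\Lambda e\rangle$ uses $d-1$ points for $A$ and one each for $\mu_\theta$, $J$ and $t_e$.
- The two terms of $\Pi$ use $d+1$ and $2$ points.

All integrands are bounded, so $D^\circ$ has order at most $d+2$ with a bounded estimator.

By (7) and the inequality $2ab\le a^2/2+2b^2$,
$$
D^\circ\ge\frac\psi2\|\mu_\theta\|^2+(C-2K^2d^2)\,\Pi. \tag{8}
$$
If the model is accurate, then $\mu_\theta=0$ and $\mathbb E[e\mid X]=0$, so $D^\circ=0$. Conversely, when $C\ge2K^2d^2$ and $\psi>0$, the equality $D^\circ=0$ forces $\mu_\theta=0$ and hence accuracy.

### D.3 $D^\circ$ preserves reliability

Suppose that $P(Y\in\cdot\mid U)=Q_{\theta_0}$. At $\theta_0$, the residual has mean zero given $U$, so $D^\circ(P,\theta_0)=\psi\|\mu_{\theta_0}\|^2$.

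Fix $\theta$, and evaluate $e,S,J,\Pi$ there. Put $\Delta=(\theta_0-\theta)\cdot g(Z)$ and $\varphi=\mathbb E[e\mid U]$. These satisfy (3), and $t_e=t_\varphi$. By (A1), the diameter of $\Theta$ is at most some $\Gamma$ that depends only on $d$ and $B$. Hence
$$
\mathbb E\Delta^2\le K\,\mathbb E[\Delta\varphi]=K(\theta_0-\theta)\cdot S\le K\Gamma\|S\|. \tag{9}
$$
It follows that
$$
|t_\Delta|\le|t_\varphi|+K\,\mathbb E\Delta^2\le|t_e|+K^2\Gamma\|S\|.
$$
Lemma D.1 gives $\psi\Delta=(\Lambda\Delta)(Z)$, and the bound on the coefficients of $W_A$ gives $|\mathbb E[\varphi W_A(Z)\mid A]|\le2^{d-1}\|S\|$. Therefore
$$
\begin{aligned}
\psi\,\mathbb E\Delta^2&\le K\,\mathbb E\big[\varphi\cdot(\Lambda\Delta)(Z)\big]
=Kd\,\mathbb E\big[t_\Delta(A)\,\mathbb E[\varphi W_A(Z)\mid A]\big]\\
&\le Kd\,2^{d-1}\|S\|\big(\mathbb E|t_e|+K^2\Gamma\|S\|\big)\le K_1\Pi,
\end{aligned}\tag{10}
$$
where $K_1=Kd\,2^{d-1}(1+K^2\Gamma)$.

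Assume first that $\psi>0$, and let $\bar\mu=\mu_\theta-J\Lambda\varphi/\psi$. Taylor's theorem and (3) give $\|\mu_\theta-\mu_{\theta_0}-J\Delta\|\le K\,\mathbb E\Delta^2$. Lemma D.1 gives
$$
\|J\Lambda\varphi/\psi-J\Delta\|=\|J\Lambda(\varphi-\Delta)\|/\psi\le dK^2\,\mathbb E\Delta^2 .
$$
Thus $\|\bar\mu-\mu_{\theta_0}\|\le K_2\,\mathbb E\Delta^2$, with $K_2=K+dK^2$. Using $\|\mu_{\theta_0}\|\le2$, then (7) and (10), we obtain
$$
\begin{aligned}
D^\circ(P,\theta)&=\psi\|\bar\mu\|^2-\|J\Lambda e\|^2/\psi+C\,\Pi\\
&\ge\psi\|\mu_{\theta_0}\|^2-4K_2\,\psi\,\mathbb E\Delta^2+(C-K^2d^2)\,\Pi\\
&\ge D^\circ(P,\theta_0)+(C-K^2d^2-4K_1K_2)\,\Pi .
\end{aligned}
$$
For $C\ge1+2K^2d^2+4K_1K_2$, this yields
$$
D^\circ(P,\theta)\ge D^\circ(P,\theta_0)+\Pi .
$$
The same inequality holds if $\psi=0$, because then $D^\circ=C\,\Pi$ by (7). By (9), $\Pi>0$ unless $\Delta=0$ almost surely.

### D.4 Conclusion

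For $d=1$ we have $\psi=1$, and the theorem is proved. The argument applies to all $\beta,\beta_0\in B$, and uses reliability only through the identity $P(Y\in\cdot\mid U)=q_{\beta_0}(\cdot\mid U)$.

Let $d\ge2$, and take $C$ large enough for both $D^\circ$ and $D_1$. The sum in (2) has order at most three: multiply the estimator of $D_1$ at $\beta_\theta(Z_1)$ by $\mathbf 1\{Z_1=Z_2=Z_3\}$. Each summand is nonnegative and vanishes if the model is accurate. Conditioning on $Z=z$ preserves the law of $Y$ given $U$, so each summand is minimized at a reliable $\theta_0$.

It remains to show that $D_d=0$ implies accuracy. If $\psi>0$, this follows from (8). If $\psi=0$, then $Z$ is supported on fewer than $d$ points. The vanishing of the sum in (2) then gives accuracy conditionally on each of them. ∎

## E Proofs for Section 5

### E.1 Theorem 5.1, parts (i) and (ii)

Restrict to two inputs for (i) and to the three given inputs for (ii). Let $\nu$ be counting measure. The log-likelihood is concave in $\beta$, so a zero of the expected score is a maximizer. Condition (5) therefore holds for the space $\mathcal K$ of all sections with $\sum_{x,y}\xi_\beta s_\beta=0$.

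Let $i_x(\beta)>0$ be the Fisher information at input $x$. Define
$$
a_x=\frac{\delta_x\otimes q_\beta}{i_x},\qquad b_x=\frac{\delta_x\otimes\partial_\beta q_\beta}{i_x},\qquad \gamma_x=\frac{i_x'}{i_x},
$$
so that $a_x'=b_x-\gamma_xa_x$. For a vector $f$, write $a(f)=\sum_xf_xa_x$ and $b(f)=\sum_xf_xb_x$. Let $F_0$ be the space of vectors whose entries sum to zero.

The score sums to $0$ against $a_x$ and to $1$ against $b_x$. So $a(f)\in\mathcal K$ for every $f$, and $b(f)\in\mathcal K$ for $f\in F_0$. The section $a(\mathbf 1)$ is positive.

In each part we find $\beta$ and a nonzero $f\in F_0$ such that
$$
h_\beta\big[(a(\mathbf 1)+t\,b(f))^n\big]=0\quad\text{for all }t. \tag{11}
$$
For small $t\ne0$, the argument is proportional to a law for which the model is inaccurate. So (11) contradicts absoluteness.

**Part (i).** Let $n=2$ and $f=(1,-1)$. Lemma A.1 gives $h_\beta[a(f),b(f)]=0$. Differentiate this identity using Lemma A.2, and discard the terms that vanish by Lemma A.1. This leaves $h_\beta[b(f),b(f)]=0$ for generic $\beta$, which gives (11).

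**Part (ii).** Let $n=3$, and let $\ell_x\ne0$ be the difference of the two logits at $x$. A direct computation gives
$$
b_x=\delta_x\otimes(1,-1)/\ell_x,\qquad \gamma_x=-\ell_x\tanh(\beta\ell_x/2).
$$
Thus $b_x$ does not depend on $\beta$. For each $\beta$, the three numbers $\gamma_x$ are not all equal.

Put $T(f_1,f_2,f_3)=h_\beta[a(f_1),b(f_2),b(f_3)]$. For $f_3\in F_0$, differentiating the identity $h_\beta[a(f_1),a(f_2),b(f_3)]=0$ gives
$$
T(f_1,f_2,f_3)=-T(f_2,f_1,f_3)
$$
for generic $\beta$. By multilinearity, one generic set serves for all vectors. A trilinear form that is antisymmetric in its first two arguments and symmetric in its last two is zero. So $T$ vanishes on $F_0^3$. Consequently there is a bilinear form $\omega$ on $F_0$ such that
$$
T(f_1,f_2,f_3)=(\mathbf 1\cdot f_1)\,\omega(f_2,f_3)\qquad\text{for all }f_1\text{ and all }f_2,f_3\in F_0 .
$$

Now differentiate the identity $T=0$ on $F_0^3$, again by Lemma A.2. For generic $\beta$ and $f_1,f_2,f_3\in F_0$,
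$$
h_\beta[b(f_1),b(f_2),b(f_3)]=(\gamma\cdot f_1)\,\omega(f_2,f_3).
$$
Fix such a $\beta$. The space $F_0$ has dimension two and $\gamma$ is not constant. So there are nonzero $f,f'\in F_0$ with $\gamma\cdot f=0$ and $\gamma\cdot f'\ne0$. Then $h_\beta[b(f)^3]=0$. The symmetry of $h_\beta$ also gives
$$
(\gamma\cdot f')\,\omega(f,f)=(\gamma\cdot f)\,\omega(f',f)=0 .
$$
Hence $T(\mathbf 1,f,f)=0$. The remaining terms of (11) vanish by Lemma A.1. ∎

### E.2 Theorem 5.1, part (iii)

Let
$$
G(\beta)=\mathbb E\,s_\beta(U,Y),\qquad I=-G'=\mathbb E\sum_tm_t',\qquad F=I^2\|\mu_\beta\|^2 .
$$
Define
$$
D=F+\frac{F'}{I}\,G+CG^2,\qquad\text{where}\quad \frac{F'}I=2I'\|\mu_\beta\|^2+2I\langle\mu_\beta,\mu_\beta'\rangle .
$$
Each of $G,I,I',\mu_\beta,\mu'_\beta$ is the expectation of a bounded function of one data point. So $D$ has order at most four.

Uniformly in $P$ and $\beta\in B$, the function $I$ is bounded away from zero, the functions $I',F',F''$ are bounded, and $|F'/I|=O(\|\mu_\beta\|)$. For large $C$ we therefore have $D\ge F/2$. Accuracy gives $\mu_\beta=0$ and $G=0$. Hence $D$ is absolute.

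Let $\beta_0\in\Theta$ maximize the expected log-likelihood. Then $G(\beta_0)=0$, so $D(P,\beta_0)=F(\beta_0)$. With $\Delta=\beta_0-\beta$,
$$
G(\beta)=\int_\beta^{\beta_0}I=I(\beta)\Delta+O(\Delta^2),\qquad \Delta^2=O(G(\beta)^2).
$$
Taylor's theorem now gives
$$
F(\beta_0)=F(\beta)+\frac{F'(\beta)}{I(\beta)}G(\beta)+O(G(\beta)^2),
$$
with constants that do not depend on $P$. For large $C$, it follows that $D(P,\beta)\ge D(P,\beta_0)+G(\beta)^2$. ∎

### E.3 Proposition 5.2

Write $\mathcal L(Q)=-\mathbb E\log Q(Y\mid X)$. Take a refining sequence of finite partitions that generates the Borel sets of $\mathcal X$. Let $M_1,M_2,\dots$ list the models that have positive rational probabilities and are constant on the cells of one of these partitions. By martingale convergence, $\inf_j\mathcal L(M_j)$ equals the conditional entropy $H(Y\mid X)$. Define
$$
D(P,\theta)=\sum_{j\ge1}w_j\big(\mathcal L(Q_\theta)-\mathcal L(M_j)\big)_+,\qquad w_j=\frac{2^{-j}}{1+\|\log M_j\|_\infty}.
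$$
As a function of $\mathcal L(Q_\theta)\in[H(Y\mid X),\infty)$, this is strictly increasing and vanishes at the left endpoint. That endpoint is attained exactly by accurate models. So $D$ is absolute and ranks models as the likelihood does.

Replace each $\mathcal L$ by its empirical average. The positive part is 1-Lipschitz, so the mean absolute error is at most
$$
\sum_jw_j\,\frac{\|\log Q_\theta\|_\infty+\|\log M_j\|_\infty}{\sqrt N}\le\frac{1+\|\log Q_\theta\|_\infty}{\sqrt N}.
$$
By (A1), the numerator is bounded uniformly in $\theta$. ∎

## F Proof of Proposition 7.1

The definitions give $a+\rho b=\kappa_0$ and $\rho a+b=\rho\kappa_1$. Given $U$, the letters $Y_t$ are therefore independent, and each copies $U_t$ with probability $\kappa_0$ and is otherwise uniform. This is reliability at $\beta_0$.

Given $V$, the letters of $Y$ independently copy those of $V$ with probability $\rho\kappa_1$. The letters of a model sample $\tilde Y$ do so with probability $\rho\kappa(\beta)$. Hence $(V,Y)$ and $(V,\tilde Y)$ have the same law exactly when $\beta=\beta_1$.

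The tensor product of the two kernel matrices is strictly positive definite. So
$$
\mu^0_\beta=\mathbb E[\Phi(\iota(V),Y)-\Phi(\iota(V),\tilde Y)]
$$
vanishes exactly at $\beta_1$. It is continuous on the compact interval $[0,\infty]$, where $\kappa(\infty)=1$. By continuity of $k_{\mathcal X}$,
$$
\sup_\beta\|\mu_\beta-\mu^0_\beta\|\le2\max_{u,v,y}\big\|\Phi(\iota(v)+\epsilon\,\iota(u),y)-\Phi(\iota(v),y)\big\|\longrightarrow0
$$
as $\epsilon\to0$. The two stated limits follow. Uniform convergence on a compact interval to a continuous function with a unique minimizer also gives the convergence of the minimizers. ∎
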